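# Direct and Indirect Treatment Effects in Two-Period Panels without Parallel Trends or Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies difference-in-differences with a covariate that responds to treatment. The outcome is an unknown, time-varying function of the covariate, latent heterogeneity and serially dependent shocks. We show that two periods can identify the total, direct and indirect effects on the treated. With $r$ latent types, an outcome taking at least $r$ values and a covariate taking $n$ values, the effects are generically identified if and only if $n\ge 2r-1$. One continuous covariate can support any number of types. The proof yields an imputation estimator that solves only linear equations and does not take $r$ as an input. For discrete covariates it is $\sqrt N$-consistent and asymptotically normal. A third period allows infinitely many factors.

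## 1 Introduction

Difference-in-differences attributes to the treatment any divergence between treated and untreated units. This is a mistake when units select into treatment on latent traits that also shape their trends. The usual remedy is a model with interactive effects. In short panels the factors are then learned from restrictions on serial dependence (Imbens, Kallus and Mao, 2021) or from instruments (Callaway and Karami, 2023; Brown and Butts, 2025).

Brown, Butts and Westerlund (2023), henceforth BBW, adapt Pesaran (2006) to learn the factors from time-varying covariates, even when treatment affects those covariates. They can then split the average treatment effect on the treated (ATT) into direct and indirect parts. Their outcome equation is linear, with slopes that are constant over time and unrelated to treatment. With $m$ covariates they allow at most $m+1$ factors and need at least $m+2$ pre-treatment periods.

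Other work relaxes linearity at a different price. Recent analyses of treatment-affected covariates retain some form of parallel trends (Caetano et al., 2026; Deng, Wei and Ouyang, 2026; Huber and Oberhänsli, 2026). Ishimaru (2026) allows nonseparable heterogeneity, but needs three blocks of periods that are independent given that heterogeneity. Standard mixture arguments likewise need three conditionally independent measurements (Hu, 2008; Allman, Matias and Rhodes, 2009; Saha, Bates and Shah, 2026). The two-period mixture result of Bonhomme, Lamadon and Manresa (2019) assumes serially independent outcomes. Proximal methods need a proxy that is unrelated to the outcome given treatment and confounders (Miao, Geng and Tchetgen Tchetgen, 2018; Deaner, 2018; Dukes, Shpitser and Tchetgen Tchetgen, 2023).

This paper asks how much BBW's design can deliver without linearity. We keep its causal restrictions: selection is on latent traits, the covariate affects only the current outcome, and outcome shocks are independent of covariate shocks. Each of the two shock series may be serially dependent. With two periods, this model offers neither three conditionally independent measurements nor a valid proxy pair for the total effect.

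Nevertheless, all three ATTs are identified under rank conditions (Theorem 1). The binding limit on heterogeneity turns out to be the number of values that the covariate takes. With $n$ values, $r$ types can be handled generically when $n\ge2r-1$. Below that threshold, none of the three effects is generically identified by any method (Theorem 2).

The estimator has four steps, as does BBW's. It builds unbiased measures of each unit's loadings, estimates the factors as functions of the covariate, imputes their untreated values, and multiplies. The main new idea is the first step, a recursion that starts from the constant 1 and produces measures of successive powers of the latent odds of treatment.

Several ingredients have precedents. Equation (5) below is a form of the quasi-differencing in Chamberlain (1992) and Bonhomme, Lamadon and Manresa (2019). Latent probabilities appear as eigenvalues in Hu (2008). Unbiased measures of latent quantities are the bridge functions of proximal inference. The edge-colouring argument in the appendix comes from rigidity theory (Whiteley, 1988).

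Section 2 sets out the model and Section 3 the estimator. Section 4 gives the main results, Section 5 treats infinitely many factors, and Section 6 concludes. Proofs are in the appendix.

## 2 The model

We observe $N$ independent and identically distributed units in periods $t=1,2$. No unit is treated in period 1, and $d_i\in\{0,1\}$ indicates treatment in period 2. In a staggered design, take one cohort, the never-treated units, and one date on each side of adoption. Write $\mathbb E_d$ and $\mathbb P_d$ for expectation and probability given $d_i=d$.

Let $x_{i,t}(d)$ be the potential covariate, which may be a vector, and $y_{i,t}(d,x)$ the potential outcome. Besides $d_i$, the data are
$$x_{i,1}=x_{i,1}(0),\quad y_{i,1}=y_{i,1}(0,x_{i,1}),\quad x_{i,2}=x_{i,2}(d_i),\quad y_{i,2}=y_{i,2}(d_i,x_{i,2}).$$
Treated outcomes are not modelled. Untreated outcomes satisfy
$$y_{i,t}(0,x)=h_t(x,\xi_i,\varepsilon_i),\tag{1}$$
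where $h_1$ and $h_2$ are unknown, $\xi_i$ collects the latent traits, and $\varepsilon_i$ collects the outcome shocks of both periods. The return to the covariate may therefore change over time, and it may be correlated with treatment and with the covariate's response to treatment.

Fix a bounded $L\times1$ vector of functions $\psi(y)$ whose first entry is 1, such as a constant and some bin indicators. The traits act through $r\times1$ loadings $\alpha_i$ and $\lambda_i$, both functions of $\xi_i$:
$$\mathbb E[\psi(y_{i,t}(0,x))\mid\xi_i]=F_t(x)\alpha_i,\qquad \mathbb E[y_{i,2}(0,x)\mid\xi_i]=g(x)'\alpha_i,\tag{2}$$
$$\mathbb P(x_{i,t}(0)\in A\mid\xi_i)=\lambda_i'\Pi_t(A)\quad\text{for all Borel sets }A.\tag{3}$$
The factors $F_t$, $g$ and $\Pi_t$ are unknown, as is $r$. The loadings may be continuously distributed.

The leading case is the *type model*, in which $\xi_i\in\{1,\dots,r\}$ and $\alpha_i=\lambda_i$ is the vector of type indicators. There (2) and (3) hold automatically, so no functional form is imposed.

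Define $\theta_d=\mathbb E_1[y_{i,2}(0,x_{i,2}(d))]$. The total, direct and indirect ATTs are
$$\Delta=\mathbb E_1[y_{i,2}]-\theta_0,\qquad \eta=\mathbb E_1[y_{i,2}]-\theta_1,\qquad \delta=\theta_1-\theta_0.\tag{4}$$
In the linear model, $\Delta=\eta+\delta$ is BBW's decomposition.

## 3 The estimator

### 3.1 The total ATT

We first describe the procedure in the population. Each step is linear in its unknowns, and any solution may be used.

**Imputation procedure:**

1. Set $c_0(x)=(1,0,\dots,0)'$. For $k=1,\dots,L-1$, find bounded $L\times1$ functions $c_k$ and $\tilde c_k$ such that
$$\mathbb E_0[c_k(x_{i,1})'\psi(y_{i,1})-\tilde c_k(x_{i,2})'\psi(y_{i,2})\mid x_{i,1},x_{i,2}]=0,\tag{5}$$
$$\mathbb E[\{(1-d_i)c_k(x_{i,1})-d_ic_{k-1}(x_{i,1})\}'\psi(y_{i,1})\mid x_{i,1}]=0.\tag{6}$$
For every unit, let $a_i$ be the vector with entries $c_k(x_{i,1})'\psi(y_{i,1})$, $k=0,\dots,L-1$.

2. Find an $L\times1$ function $f$, with $f(x_{i,2})$ integrable, such that
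$$\mathbb E_0[y_{i,2}-f(x_{i,2})'a_i\mid x_{i,1},x_{i,2}]=0.\tag{7}$$

3. Find an $L\times1$ function $b$, with $b(x_{i,1})$ integrable, such that
$$\mathbb E_0[a_i\{f(x_{i,2})-b(x_{i,1})\}']=0.\tag{8}$$

4. Impute the untreated outcome of a treated unit by $b(x_{i,1})'a_i$. The estimand of the total ATT is $\mathbb E_1[y_{i,2}-b(x_{i,1})'a_i]$.

To interpret step 1, consider the type model and let $\rho_i$ be the odds of treatment given $\xi_i$. Equation (5) says that two measures of the same trait must agree on average along every covariate path. Equation (6) says that multiplying a trait by $\rho_i$ turns a sum over untreated units into a sum over treated units. Under the conditions below, the two equations force
$$\mathbb E[a_i\mid \xi_i,x_{i,1},x_{i,2},d_i]=(1,\rho_i,\dots,\rho_i^{L-1})'.$$

Neither term of the product in step 4 is accurate for an individual unit. The product is still unbiased, because the error in $a_i$ has mean zero given the covariates.

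When the covariate has finite support, the sample version is as follows. Multiply each conditional moment by its cell probability and replace expectations by sample means. Each step becomes a finite linear system. Solve it with the Moore–Penrose inverse, after setting to zero the singular values below a threshold $\kappa_N$. The resulting estimator is $\widehat\Delta$.

### 3.2 The direct and indirect ATTs

For the direct effect, evaluate the factors at the observed covariate. With $N_1$ treated units,
$$\widehat\eta=\frac1{N_1}\sum_{i:d_i=1}\{y_{i,2}-\widehat f(x_{i,2})'\widehat a_i\},\qquad \widehat\delta=\widehat\Delta-\widehat\eta.$$

Let $W_i$ stack $\psi(y_{i,1})$, $\psi(y_{i,2})$ and $y_{i,2}$, each interacted with the indicators of the cells of $(d_i,x_{i,1},x_{i,2})$. The three estimators are functions of the sample mean of $W_i$. Let $\widehat G$ be their Jacobian, holding the numbers of retained singular values fixed. With $\widehat S$ the sample covariance matrix of $W_i$, the variance estimator is $\widehat\Omega=\widehat G\widehat S\widehat G'$. It includes the sampling error from steps 1–3.

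## 4 Identification and asymptotic results

**Assumption 1.** The following hold.

(a) Given $\xi_i$, the shocks $\varepsilon_i$ are independent of $(d_i,x_{i,1},x_{i,2}(0),x_{i,2}(1))$.

(b) Given $\xi_i$, treatment $d_i$ is independent of $(x_{i,1},x_{i,2}(0))$.

(c) $0<\mathbb P(d_i=1)<1$, and the law of $x_{i,2}$ under $\mathbb P_1$ is absolutely continuous with respect to its law under $\mathbb P_0$.

(d) The variables $y_{i,2}$ and $y_{i,2}(0,x_{i,2}(d))$, $d=0,1$, have finite variances.

Parts (a) and (b) correspond to BBW's Assumption 5. They exclude selection on shocks and feedback from outcome shocks to the covariate. They do not limit serial dependence within either series. Part (c) is needed because the effect of the covariate is not extrapolated.

Let $\Gamma_d=\mathbb E[1\{d_i=d\}\alpha_i\lambda_i']$.

**Assumption 2.** Equations (1)–(3) hold with bounded loadings, $\Gamma_0$ is nonsingular, and $\mathbb E\|g(x_{i,2})\|<\infty$. The matrices $F_t(x)$ are bounded and have rank $r$, with smallest singular value bounded away from zero.

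In particular $L\ge r$. In the type model, the substance is that every type occurs among the untreated and that the types have linearly independent outcome distributions.

**Assumption 3.** If measurable $r\times1$ functions $u_1$ and $u_2$ satisfy, $\mathbb P_0$-almost surely,
$$\{u_1(x_{i,1})-u_2(x_{i,2})\}'\,\mathbb E_0[\alpha_i\mid x_{i,1},x_{i,2}]=0,\qquad u_1(x_{i,1})'\,\mathbb E_0[\alpha_i\mid x_{i,1}]=0,\tag{9}$$
then $u_1(x_{i,1})=u_2(x_{i,2})=0$, $\mathbb P_0$-almost surely.

This replaces BBW's rank condition. It requires the mean loadings to vary enough across covariate paths. Theorem 2 and Proposition 1 give conditions under which it holds.

Because $\psi$ contains a constant, some vector $\iota$ satisfies $\iota'\alpha_i=1$. Put $R=\Gamma_1\Gamma_0^{-1}$ and $v_k=(R')^k\iota$.

**Assumption 4.** The vectors $v_0,\dots,v_{r-1}$ are linearly independent.

In the type model, $\iota$ is a vector of ones and $R$ is the diagonal matrix of treatment odds. Assumption 4 then says that the types have different treatment probabilities.

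**Theorem 1.** *Under Assumptions 1–4, each of steps 1–3 has a solution, whichever solutions were chosen earlier. For every choice,*
$$\theta_0=\mathbb E_1[b(x_{i,1})'a_i],\qquad\theta_1=\mathbb E_1[f(x_{i,2})'a_i].\tag{10}$$
*Hence $\Delta$, $\eta$ and $\delta$ are identified from two periods, without knowledge of $r$.*

In the type model, $y_{i,2}$ may be replaced by $1\{y_{i,2}\le c\}$ in (7). Both counterfactual distributions are then identified, and so are the corresponding quantile effects.

To find out how much heterogeneity two periods can bear, consider the *finite model*. This is the type model under Assumption 1, with a covariate taking $n$ values and an outcome taking $L$ values. The vector $\psi$ consists of a constant and $L-1$ indicators. The parameters are the type shares and, for each type:

- the probability of treatment;
- the law of $(x_{i,1},x_{i,2}(0))$;
- the law of $x_{i,2}(1)$ given $x_{i,1}$ among the treated;
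- the law of the table $\varepsilon_i=\{y_{i,t}(0,x)\}_{t,x}$.

"Almost every" refers to Lebesgue measure on this product of simplices. Treated outcomes remain arbitrary.

**Theorem 2.** *Consider the finite model with $L\ge r\ge2$ and $n\ge2$.*

*(a) If $n\ge2r-1$, then Assumptions 1–4 hold at almost every parameter value. At such a value, every finite model with at most $r$ types that generates the same data distribution has the same $\Delta$, $\eta$ and $\delta$.*

*(b) If $n\le2r-2$, then at almost every parameter value the identified set of each of $\Delta$, $\eta$ and $\delta$ contains an interval of positive length. This holds even if $r$ is known, and however large $L$ is.*

The linear procedure thus attains the exact threshold. A covariate with three values handles two types, and one with nineteen values handles ten.

A continuous covariate has no such limit. The next result uses BBW's covariate equation with finitely many types and normal errors.

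**Proposition 1.** *In the type model, suppose that all $r\ge2$ types occur among the untreated. Let $(x_{i,1},x_{i,2}(0))'$ be bivariate $N(\mu_k,\Sigma)$ for type $k$, with $\Sigma$ nonsingular, and let Assumption 1(b) hold. Put $(A_k,B_k)'=\Sigma^{-1}\mu_k$ and $\phi=\Sigma_{12}/\Sigma_{11}$. Assumption 3 holds if the $r^2$ numbers $A_l+\phi B_k$ are distinct. It therefore holds for almost every $(\mu_1,\dots,\mu_r)$ if $\phi\ne0$. It fails if $\phi=0$.*

So serial dependence in the covariate is a source of identification here. By the same token, precision should be expected to be poor when that dependence is weak or the types are numerous.

**Theorem 3.** *Let Assumptions 1–4 hold, let the covariate have finite support, and let $\kappa_N\to0$ with $\sqrt N\kappa_N\to\infty$. Then, as $N\to\infty$,*

*(a) $\sqrt N(\widehat\Delta-\Delta,\ \widehat\eta-\eta,\ \widehat\delta-\delta)'\to_d N(0,\Omega)$,*

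*(b) $\widehat\Omega\to_p\Omega$,*

*with $\Omega$ given in the appendix.*

Ordinary $t$-intervals are therefore asymptotically valid for each effect whose asymptotic variance is positive. The result is pointwise, and no uniformity is claimed near failures of Assumptions 2–4.

## 5 Infinitely many factors

Additive models with continuous loadings generally violate (3), since their conditional distributions span an infinite-dimensional space. Assumptions 2–4 and BBW's conditions are therefore not nested. Such models can be covered if the covariate of untreated units is also observed in another period.

Call the additional observation $w_i$, and add it to the variables that are independent of $\varepsilon_i$ in Assumption 1(a). In this section vectors may be square-summable sequences.

**Assumption 5.** The following hold.

(a) $\mathbb P(d_i=1\mid\xi_i)$ is bounded away from one. The law of $(\xi_i,x_{i,2})$ under $\mathbb P_1$ is absolutely continuous with respect to its law under $\mathbb P_0$. Given $\xi_i$, the product of the laws of $x_{i,1}$ and $x_{i,2}(0)$ is absolutely continuous with respect to their joint law.

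(b) If $u(\xi_i,x_{i,1},x_{i,2})$ is $\mathbb P_0$-integrable and $\mathbb E_0[u\mid x_{i,1},x_{i,2},w_i]=0$, then $u=0$, $\mathbb P_0$-almost surely.

(c) There are vector functions $\alpha_i=\alpha(\xi_i)$, $a_1^*$, $a_2^*$, $g$ and $b^*$ with
$$\mathbb E[a_t^*(y_{i,t}(0,x),x)\mid\xi_i]=\alpha_i,\qquad \mathbb E[y_{i,2}(0,x)\mid\xi_i]=g(x)'\alpha_i,$$
$$\mathbb E[g(x_{i,2}(0))\mid\xi_i]=\mathbb E[b^*(x_{i,1})\mid\xi_i].$$
The last four functions are square integrable at the observed data, for $a_2^*$ only under $\mathbb P_0$. The entries of $\alpha_i$ span a dense subspace of the square-integrable functions of $\xi_i$.

Parts (b) and (c) are completeness and bridge conditions of the kind used in proximal inference. No serial independence is assumed.

Let $\mathcal A$ be the set of square-integrable scalars $a(y_{i,1},x_{i,1})$ for which some $\mathbb P_0$-square-integrable $\tilde a(y_{i,2},x_{i,2})$ gives $\mathbb E_0[a-\tilde a\mid x_{i,1},x_{i,2},w_i]=0$. This set is determined by the data distribution.

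**Theorem 4.** *Under (1) and Assumptions 1 and 5, there are square-integrable vectors $a_i$, $f(x_{i,2})$ and $b(x_{i,1})$ such that the entries of $a_i$ lie in $\mathcal A$ and*
$$\mathbb E_0[y_{i,2}-f(x_{i,2})'a_i\mid x_{i,1},x_{i,2},w_i]=0,\qquad \mathbb E_0[a\{f(x_{i,2})-b(x_{i,1})\}]=0\ \text{ for all }a\in\mathcal A.\tag{11}$$
*Every such triple satisfies (10).*

For an example, let $\xi_i$ be a bounded scalar, let $w_i=x_{i,3}(0)$, and let
$$x_{i,t}(0)=\gamma_t\xi_i+e_{i,t},\qquad y_{i,t}(0,x)=m_t(x)+s_t(x)\xi_i+\varepsilon_{i,t}.$$
Both error series are independent of $\xi_i$. The vector $e_i$ is normal with nonsingular covariance $\Sigma$, with $\gamma_1\neq0$ and $(\Sigma^{-1}\gamma)_3\ne0$. The functions $m_t$ and $s_t$ are polynomials, $s_t$ has no real root, and $\varepsilon_i$ and $x_{i,2}$ have all moments.

Part (b) then follows from uniqueness of Laplace transforms. Part (c) holds with suitably scaled powers of $\xi_i$ as loadings. Each power has an unbiased estimator that is polynomial in $y_{i,t}$, and another that is polynomial in $x_{i,1}$.

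## 6 Conclusion

A covariate that responds to treatment can identify total, direct and indirect effects in two periods, without parallel trends, linearity or serially independent shocks. In the finite model this is generically possible exactly when $n\ge2r-1$, and a sequence of linear systems then recovers the effects.

The results are theoretical. Distribution theory for continuous covariates, inference under weak identification and finite-sample performance are not treated here.

## References

Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Bonhomme, S., T. Lamadon and E. Manresa (2019). A distributional framework for matched employer employee data. *Econometrica* 87, 699–739.

Brown, N. and K. Butts (2025). Dynamic treatment effect estimation with interactive fixed effects and short panels. *Journal of Econometrics*.

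Brown, N., K. Butts and J. Westerlund (2023). Simple difference-in-differences estimation in fixed-$T$ panels. arXiv:2301.11358.

Caetano, C., B. Callaway, S. Payne and H. Sant'Anna (2026). Difference-in-differences with "bad controls". arXiv:2608.03881.

Callaway, B. and S. Karami (2023). Treatment effects in interactive fixed effects models with a small number of time periods. *Journal of Econometrics* 233, 184–208.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

Deng, Y., H. Wei and Z. Ouyang (2026). Difference-in-differences with a mediator. arXiv:2604.24049.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144, 27–61.

Huber, M. and S. J. Oberhänsli (2026). Difference-in-differences for mediation analysis using double machine learning. arXiv:2602.23877.

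Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Miao, W., Z. Geng and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74, 967–1012.

Saha, A., S. Bates and D. Shah (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Whiteley, W. (1988). The union of matroids and the rigidity of frameworks. *SIAM Journal on Discrete Mathematics* 1, 237–255.

## Appendix: Proofs

The unit index is dropped throughout.

### Proof of Theorem 1

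*A reweighting identity.* By Assumption 1(b) and (3),
$$\mathbb E[(1-d)\alpha1\{x_t\in A\}]=\Gamma_0\Pi_t(A),\qquad \mathbb E[d\,\alpha1\{x_t(0)\in A\}]=\Gamma_1\Pi_t(A).$$
The second vector is $R$ times the first. Since $\iota'\alpha=1$ and $\alpha$ is bounded, there is a constant $C$ with
$$\mathbb P_1(x_t(0)\in A)\le C\,\mathbb P_0(x_t\in A).\tag{A.1}$$
The identity therefore extends from indicators to every $\mathbb P_0$-integrable $\varphi$:
$$\mathbb E[d\,\alpha\,\varphi(x_t(0))]=R\,\mathbb E[(1-d)\alpha\,\varphi(x_t)],\qquad t=1,2.\tag{A.2}$$
In particular, $\mathbb E[d\alpha\mid x_1]=R\,\mathbb E[(1-d)\alpha\mid x_1]$.

By Assumption 1(a), (2) remains true after conditioning also on $d$ and the potential covariates. We use this in each step.

*Step 1.* We show by induction that $c_k(x_1)'F_1(x_1)\alpha=v_k'\alpha$ almost surely. For $k=0$ both sides equal 1. Suppose the claim holds for $k-1$, and put
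$$u_1(x)=F_1(x)'c_k(x)-v_k,\qquad u_2(x)=F_2(x)'\tilde c_k(x)-v_k.$$
Equation (5) is then the first equation in (9). Moreover,
$$\mathbb E[d\,c_{k-1}(x_1)'\psi(y_1)\mid x_1]=v_{k-1}'R\,\mathbb E[(1-d)\alpha\mid x_1]=v_k'\mathbb E[(1-d)\alpha\mid x_1],$$
so (6) is the second equation in (9).

By Assumption 3, the solutions are exactly those with $u_1=u_2=0$ among the untreated. By (A.1), $u_1(x_1)=0$ also holds among the treated. Bounded solutions exist, namely $F_t(F_t'F_t)^{-1}v_k$ for $t=1,2$. This completes the induction and gives
$$\mathbb E[a\mid\xi,x_1,x_2,d]=V\alpha,\qquad V=[v_0,\dots,v_{L-1}]'.\tag{A.3}$$
Assumption 4 has not been used so far. Together with $L\ge r$, it gives $\operatorname{rank}V=r$.

*Step 2.* Equation (7) reads
$$\{g(x_2)-V'f(x_2)\}'\,\mathbb E_0[\alpha\mid x_1,x_2]=0.$$
One solution is $f=V(V'V)^{-1}g$. For any solution, Assumption 3 with $u_1=0$ gives $V'f(x_2)=g(x_2)$ among the untreated. Among the treated, this equality holds at $x_2(1)$ by Assumption 1(c) and at $x_2(0)$ by (A.1). Hence
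$$\mathbb E_1[f(x_2)'a]=\mathbb E_1[g(x_2)'\alpha]=\theta_1.$$

*Step 3.* As $V$ has full column rank, (8) is equivalent to
$$\mathbb E_0[\alpha f(x_2)']=\mathbb E_0[\alpha b(x_1)'].\tag{A.4}$$
Let $z(x_1)=\mathbb E_0[\alpha\mid x_1]$. The matrix $\mathbb E_0[zz']$ is nonsingular, since otherwise a nonzero constant $u_1=u_2$ would solve (9). So $b=\mathbb E_0[f\alpha']\,\mathbb E_0[zz']^{-1}z$ is a solution.

*Step 4.* For any solution, (A.2) and (A.4) give $\mathbb E_1[\alpha b(x_1)']=\mathbb E_1[\alpha f(x_2(0))']$. Premultiply by $V$ and take traces. By (A.3),
$$\mathbb E_1[b(x_1)'a]=\mathbb E_1[f(x_2(0))'V\alpha]=\mathbb E_1[g(x_2(0))'\alpha]=\theta_0.\qquad\blacksquare$$

### Proof of Theorem 2

We may restrict attention to interior parameter values with distinct odds. Label the covariate values $1,\dots,n$. Let $\pi_{jl}\in\mathbb R^r$ have $k$th entry $\mathbb P(\xi=k,x_1=j,x_2=l,d=0)$, and define $\omega_{jl}$ in the same way with $d=1$. A dot in a subscript denotes summation over that index.

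Let $P_t(x)$ be the $L\times r$ matrix of type-specific probability mass functions of $y_t(0,x)$. It equals $F_t(x)$ up to a fixed nonsingular left factor. If $\mathbf y$ lists the outcome values, then $g(l)'=\mathbf y'P_2(l)$.

Apart from positivity and adding up, the only restriction on $\vartheta=(\pi,R,\omega,P_1,P_2)$ is
$$\omega_{j\cdot}=R\pi_{j\cdot}.\tag{A.5}$$
Thus $\vartheta$ ranges over a connected real-analytic manifold. The map from the original parameters to $\vartheta$ is a submersion, so null sets pull back to null sets. The conditions on $(\pi,R)$ below are invariant to rescaling $\pi$, so we may ignore its normalization. We repeatedly use the fact that a matrix of analytic functions attains its maximal rank on an open set of full measure.

**Part (a).** Assumptions 1, 2 and 4 clearly hold almost everywhere. Assumption 3 says that the system
$$(u_j-w_l)'\pi_{jl}=0,\qquad u_j'\pi_{j\cdot}=0\qquad(1\le j,l\le n)\tag{A.6}$$
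has only the zero solution $u_j,w_l\in\mathbb R^r$. It suffices to find one real array $\pi$, not necessarily positive, with this property.

First replace $\pi_{j\cdot}$ by a free vector $\pi_{j0}$, and set $w_0=0$. There is then one equation $(u_j-w_l)'\pi_{jl}=0$ for each edge of the complete bipartite graph on $j\in\{1,\dots,n\}$ and $l\in\{0,\dots,n\}$.

Give an edge colour $k\in\{1,\dots,r\}$ if
$$l-j\equiv2k-2\ \text{ or }\ 2k-1\pmod{n+1}.$$
Since $2r\le n+1$, no edge receives two colours. If a vertex $j=0$ were included, the edges of colour $k$ would form a single cycle through all vertices. Without that vertex, they form a path through all vertices.

Let $\pi_{jl}$ be the $k$th unit vector on edges of colour $k$, and zero on uncoloured edges. Along the $k$th path, all $k$th coordinates must equal that of $w_0$, which is zero. The modified system therefore has full column rank at this array, and hence at almost every array.

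Choose such an array in which any $r$ of the vectors are also linearly independent. Any $r$ of $\pi_{j1},\dots,\pi_{jn}$ represent $\pi_{j0}$ with nonzero coefficients. A generic affine combination of these representations gives $\pi_{j0}=\sum_{l\ge1}s_{jl}\pi_{jl}$ with every $s_{jl}\neq0$. Replacing $\pi_{jl}$ by $s_{jl}\pi_{jl}$ for $l\ge1$ preserves the solution set and makes $\pi_{j0}=\pi_{j\cdot}$. So Assumption 3 holds almost everywhere.

Now take any observationally equivalent finite model with at most $r$ types, marked by bars. Since (A.6) has only the zero solution, the vectors $\pi_{jl}$ span $\mathbb R^r$ for each fixed $j$, and also for each fixed $l$. Observational equivalence gives
$$\bar P_1(j)\bar\pi_{jl}=P_1(j)\pi_{jl},\qquad\bar P_2(l)\bar\pi_{jl}=P_2(l)\pi_{jl}.$$
The alternative therefore has exactly $r$ types, and each $\bar P_t(x)$ has the same column space as $P_t(x)$. Consequently $\bar\pi_{jl}=G_j\pi_{jl}=\tilde G_l\pi_{jl}$ for some nonsingular matrices $G_j$ and $\tilde G_l$.

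Every type of the alternative thus occurs among the untreated, so it satisfies Assumption 2. If $(u_j,w_l)$ solves its version of (A.6), then $(G_j'u_j,\tilde G_l'w_l)$ solves the original version. So it satisfies Assumption 3.

By (A.3), applied to the same $a$ in both models, $\bar V\bar\pi_{jl}=V\pi_{jl}$. Hence $\bar V$ has rank $r$. By the Cayley–Hamilton theorem, its first $r$ rows are independent, which is Assumption 4. Theorem 1 now applies to both models and gives them the same effects.

**Part (b).** We find a direction that changes the effects but not the data, and then integrate it.

*Step 1: Directions that preserve the observed margins.* Let $\Psi(\vartheta)$ collect the observable vectors $P_1(j)\pi_{jl}$, $P_2(l)\pi_{jl}$ and $P_1(j)\omega_{jl}$. For an $r\times r$ matrix $D$ with $\iota'D=0$ and a diagonal matrix $Q$, define
$$\Lambda(D,Q)=DR-RD-Q.$$
Because the odds are distinct, $\Lambda(D,Q)=0$ forces $Q=0$ and $D$ diagonal, and hence $D=0$. Its domain has dimension $r^2$, so $\Lambda$ is a bijection onto the $r\times r$ matrices.

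Consider matrices $D_j$ and $H_l$ with zero column sums, and a diagonal $Q$, satisfying
$$(D_j-H_l)\pi_{jl}=0,\qquad\Lambda(D_j,Q)\pi_{j\cdot}=0\qquad\text{for all }j,l.\tag{A.7}$$
They define the direction
$$\dot\pi_{jl}=D_j\pi_{jl},\quad\dot\omega_{jl}=D_j\omega_{jl},\quad\dot R=Q,\quad\dot P_1(j)=-P_1(j)D_j,\quad\dot P_2(l)=-P_2(l)H_l.$$
Zero column sums preserve adding up. The second equation in (A.7) is the derivative of (A.5), so the direction is tangent to the parameter manifold. With the first equation, direct differentiation gives $\dot\Psi=0$.

*Step 2: A suitable direction exists.* We claim that for almost every $(\pi,R)$, some solution of (A.7) has both of these properties:

(i) $D_j\ne H_l$ for some $j,l$;

(ii) $\Lambda(H_l,Q)\pi_{\cdot l}\ne0$ for some $l$.

Suppose first that $2\le n\le r$. For almost every $\pi$, linear independence allows us to choose vectors $u$, $w_l$ and $z$ with
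$$u'\pi_{1\cdot}=0,\quad u'\pi_{11}=1,\quad w_l'\pi_{jl}=1\{j=1\}u'\pi_{1l},\quad z'\pi_{j\cdot}=-1\{j=1\}u'R\pi_{1\cdot}.$$
Let $\zeta=(1,-1,0,\dots,0)'$ and choose $(D,Q)$ with $\Lambda(D,Q)=\zeta z'$. Set
$$D_j=D+1\{j=1\}\zeta u',\qquad H_l=D+\zeta w_l'.$$
Substitution verifies (A.7). Property (i) holds because $D_1\ne D_2$. The vector $\Lambda(H_1,Q)\pi_{\cdot1}$ equals $-R\zeta$ plus a multiple of $\zeta$. It is nonzero because the odds are distinct, which gives (ii).

Now suppose that $r<n\le2r-2$. System (A.7) has $2nr(r-1)+r$ unknowns and at most $(r-1)n^2+rn$ independent equations. The difference is
$$(r-1)n(2r-n)-r(n-1)\ \ge\ (r-2)n+r\ >\ 0,$$
so a nonzero solution exists.

Let $\mathcal G$ be the set of $(\pi,R)$ with distinct odds at which (A.7) has maximal rank, any $r$ of the $\pi_{jl}$ are independent, and the $\pi_{j\cdot}$ span $\mathbb R^r$. This set is open and has full measure. Append to (A.7) the equations $\Lambda(H_l,Q)\pi_{\cdot l}=0$ for all $l$. If this raises the maximal rank, then a solution with property (ii) exists almost everywhere.

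Suppose it does not. Then at every point of $\mathcal G$, every solution of (A.7) satisfies the appended equations. Take a point of $\mathcal G$, a nonzero solution and a pair $(j,l)$. Since $n>r$, there is a relation $\sum_qs_q\pi_{jq}=0$ with $s_l=1$. Replace each $\pi_{jq}$ by $(1+\epsilon s_q)\pi_{jq}$. For small $\epsilon$ the point stays in $\mathcal G$ and the solutions of (A.7) are unchanged, while $\pi_{\cdot l}$ moves by $\epsilon\pi_{jl}$.

It follows that $\Lambda(H_l,Q)\pi_{jl}=0$ for all $j$ and $l$. Hence $\Lambda(H_l,Q)=0$, so $H_l=0$ and $Q=0$. The first equation in (A.7) then gives $D_j=0$, a contradiction. Thus a solution with property (ii) exists almost everywhere.

That solution also has property (i). Otherwise all $D_j$ and $H_l$ would equal some $D$, and $\Lambda(D,Q)$ would annihilate the spanning vectors $\pi_{j\cdot}$, contradicting (ii).

*Step 3: The effects move.* With $p=\mathbb P(d=1)$,
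$$p\theta_0=\sum_lg(l)'R\pi_{\cdot l},\qquad p\theta_1=\sum_{j,l}g(l)'\omega_{jl}.$$
Along the direction of Step 1, $\dot p=0$ and
$$p\dot\theta_0=-\sum_lg(l)'\Lambda(H_l,Q)\pi_{\cdot l},\qquad p\dot\theta_1=\sum_lg(l)'\sum_j(D_j-H_l)\omega_{jl}.$$

Fix $(\pi,R)$ and a solution from Step 2. The vectors $g(l)$ vary freely over an open set, so by (ii) $\dot\theta_0$ is a nonzero polynomial in the remaining parameters. For any fixed $l$, the vectors $\omega_{jl}$ also vary freely over an open set, because $n\ge2$. By (i), $\dot\theta_1$ therefore depends on $\omega$, whereas $\dot\theta_0$ does not.

So $\dot\theta_0$, $\dot\theta_1$ and $\dot\theta_1-\dot\theta_0$ are all nonzero for almost every value of the remaining parameters. The set of $\vartheta$ admitting such a direction is semialgebraic, hence measurable. By Fubini's theorem it has full measure.

Almost every $\vartheta$ also has a neighbourhood on which the derivative of $\Psi$ has constant rank. By the constant rank theorem, our direction is then tangent to a smooth curve $\vartheta(s)$ on which $\Psi$ is exactly constant.

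*Step 4: Matching the full distribution.* It remains to match the dependence between $y_1$ and $y_2$. Let $\nu_k$ be the original law of the table $\varepsilon$ for type $k$. For each coordinate of the table, add to $\nu_k$ the required change in that coordinate's marginal law, multiplied by the uniform law on the other coordinates. The result $\nu_k(s)$ has the marginals prescribed by $\vartheta(s)$.

Let $\nu_k^{jl}(s)$ be its marginal law for $(y_1(0,j),y_2(0,l))$. Let $J_{jl}$ be the observed table of probabilities of $(y_1,y_2)$ on the event $\{x_1=j,x_2=l,d=0\}$. The residual
$$Z_{jl}(s)=J_{jl}-\sum_k\pi_{jl,k}(s)\,\nu_k^{jl}(s)$$
has zero row and column sums, because $\Psi$ is constant on the curve.

For each $(j,l)$, add to every $\nu_k(s)$ the signed measure $Z_{jl}(s)/\iota'\pi_{jl}(s)$, multiplied by the uniform law on the other coordinates. This corrects cell $(j,l)$. It changes no univariate marginal and no other bivariate marginal. All additions tend to zero with $s$, so the laws remain positive for small $s$.

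The distribution of the untreated data is now unchanged. So is that of $(x_1,x_2,y_1)$ among the treated, since it is part of $\Psi$. Treated outcomes are unrestricted, so we may keep their conditional law given these variables. We have obtained a curve of observationally equivalent models along which each effect in (4) has a nonzero derivative. $\blacksquare$

### Proof of Proposition 1

Among the untreated, the probability of type $k$ given $(x_1,x_2)$ is proportional to $q_ke^{A_kx_1+B_kx_2}$, with $q_k>0$. Its probability given $x_1$ is proportional to $\tilde q_ke^{(A_k+\phi B_k)x_1}$, with $\tilde q_k>0$, because $\mu_{k,1}/\Sigma_{11}=A_k+\phi B_k$.

Put $U_k(x)=q_ku_{1,k}(x)e^{A_kx}$ and $\tilde U_k(x)=q_ku_{2,k}(x)e^{B_kx}$. Then (9) says that, almost everywhere,
$$\sum_kU_k(x_1)e^{B_kx_2}=\sum_l\tilde U_l(x_2)e^{A_lx_1},\qquad\sum_k\frac{\tilde q_k}{q_k}U_k(x_1)e^{\phi B_kx_1}=0.\tag{A.8}$$

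If the numbers $A_l+\phi B_k$ are distinct, so are the $A_l$, and so are the $B_k$. By Fubini's theorem, we can choose $r$ distinct values of $x_2$ at which the first equation holds for almost every $x_1$. The corresponding matrix with entries $e^{B_kx_2}$ is nonsingular. Hence $U_k(x_1)=\sum_lK_{lk}e^{A_lx_1}$ for some constants $K_{lk}$.

The second equation becomes
$$\sum_{l,k}\frac{\tilde q_k}{q_k}K_{lk}\,e^{(A_l+\phi B_k)x_1}=0.$$
Exponentials with distinct exponents are linearly independent, so $K=0$ and $u_1=0$. The first equation then gives $u_2=0$.

If $\phi\neq0$, the numbers $A_l+\phi B_k$ are distinct linear forms in $(\mu_1,\dots,\mu_r)$, so they take distinct values almost everywhere.

If $\phi=0$, choose $s\neq0$ with $\sum_ks_k\tilde q_k/q_k=0$. Set $U_k(x)=s_ke^{A_1x}$, $\tilde U_1(x)=\sum_ks_ke^{B_kx}$ and $\tilde U_l=0$ for $l>1$. This is a nonzero solution of (A.8). $\blacksquare$

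### Proof of Theorem 3

Let $\mu=\mathbb E[W]$ and $S=\operatorname{Var}(W)$. The procedure solves finitely many systems $M\gamma=h$. Each $M$ and $h$ is polynomial in $\mu$ and the earlier solutions. In the population the systems are consistent by Theorem 1, so $\gamma=M^+h$ solves them.

For each population matrix $M_0$, let $\chi(z)$ equal $1/z$ near the positive eigenvalues of $M_0'M_0$, and zero near zero. The map $M\mapsto\chi(M'M)M'$ is smooth near $M_0$ and equals $M_0^+$ at $M_0$. Running the procedure with these maps defines a function $\Theta$ that is smooth near $\mu$. By Theorem 1, $\Theta(\mu)=(\Delta,\eta,\delta)'$.

We claim that the estimator equals $\Theta(\bar W)$ with probability tending to one. Argue by induction over the systems. If the earlier sample solutions agree with their smooth versions, the next sample matrix satisfies $\widehat M-M_0=O_p(N^{-1/2})$. By Weyl's inequality and the conditions on $\kappa_N$, exactly $\operatorname{rank}M_0$ singular values are retained with probability tending to one. On that event the truncated inverse equals $\chi(\widehat M'\widehat M)\widehat M'$, which proves the claim.

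The central limit theorem and the delta method give (a), with $\Omega=GSG'$ and $G$ the Jacobian of $\Theta$ at $\mu$. Continuity of the Jacobian and $\widehat S\to_pS$ give (b). $\blacksquare$

### Proof of Theorem 4

By Assumptions 1 and 5(c), the entries of $a_1^*$ lie in $\mathcal A$, and $(a_1^*,g,b^*)$ satisfies (11). This proves existence.

Take any scalar $a\in\mathcal A$, with partner $\tilde a$, and put
$$u_1(x,\xi)=\mathbb E[a(y_1(0,x),x)\mid\xi],\qquad u_2(x,\xi)=\mathbb E[\tilde a(y_2(0,x),x)\mid\xi].$$
Assumptions 1(a) and 5(b) give $u_1(x_1,\xi)=u_2(x_2,\xi)$ among the untreated. By Assumptions 1(b) and 5(a), the equality still holds when $x_1$ and $x_2(0)$ are drawn independently given $\xi$. Both sides therefore equal a function of $\xi$ alone. By the same assumptions, $u_1(x_1,\xi)$ equals this function among the treated as well.

Now take any triple $(\mathbf a,f,b)$ as in the theorem. We have shown that $\mathbb E[\mathbf a\mid\xi,x_1,x_2,w,d]=\mathbf u(\xi)$ for some vector function $\mathbf u$.

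The first equation in (11) and Assumption 5(b) give $f(x_2)'\mathbf u=g(x_2)'\alpha$ among the untreated. By Assumptions 1(b) and 5(a), this extends to the treated, at both $x_2(1)$ and $x_2(0)$. In particular, $\mathbb E_1[f(x_2)'\mathbf a]=\theta_1$.

Apply the second equation in (11) to the entries of $a_1^*$. Each entry of $\mathbb E[f(x_2(0))-b(x_1)\mid\xi]$ is then orthogonal under $\mathbb P_0$ to every entry of $\alpha$. The laws of $\xi$ under $\mathbb P$ and $\mathbb P_0$ have equivalent $L^2$ norms by Assumption 5(a). The density condition in Assumption 5(c) therefore shows that this conditional mean vanishes.

Finally, by Assumption 1(b),
$$\mathbb E_1[b(x_1)'\mathbf a]=\mathbb E_1\big[\mathbb E[b(x_1)\mid\xi]'\mathbf u\big]=\mathbb E_1[f(x_2(0))'\mathbf u]=\mathbb E_1[g(x_2(0))'\alpha]=\theta_0.$$
All products are integrable by the Cauchy–Schwarz inequality and the bound on the odds of treatment. $\blacksquare$
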